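\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\dv}{{\mathbf d}}
\newcommand{\Gm}{{\mathbf G}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Dc}{{\mathcal D}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Qc}{{\mathcal Q}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\Yc}{{\mathcal Y}}
\newcommand{\rk}{\mathsf{rk}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{Linear Function Retrieval from Two Files with Linear Delivery: Exact K-user Tradeoffs for Small Caches, Large Caches, and Private Demands}
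\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies zero-error coded caching in which each of K users requests a scalar linear function of the files and the caches may hold coded data. We obtain three exact results for two files over any finite field.
First, if the placement or the delivery is linear, then uncoded placement is optimal for every K whenever each cache holds at least one file.
Second, if the delivery is linear and there are at least three users, then an explicit coded placement is optimal up to a cache size that tends to 51/196 of a file as K grows. With six or more users, functions can then cost strictly more than files.
Third, if the demands must be private and the placement or the delivery is linear, then we determine the optimal load for every K and every cache size. This tradeoff is the same for files and for functions, and it is symmetric in memory and load.
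All three converses come from one entropy inequality, proved by sorting any number of subspaces into a chain. Without privacy, an intermediate range of cache sizes remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the Linear Computation Broadcast Channel (LCBC), every user holds one linear function of the data and wants another. Its capacity was found for two users in~\cite{sun} and for three users in~\cite{yao}. Ma and Tuninetti~\cite{ma-lcbc} proposed a scheme for $\Ksf$ users based on a subspace decomposition. Their motivation was coded caching~\cite{man} with linear coded placement and Scalar Linear Function Retrieval (SLFR), whose delivery phase is an LCBC. They suggested that the LCBC could settle this problem in the way that index coding settled uncoded placement~\cite{wan-index,yma}. We carry out this program for two files and any number of users, over a large part of the memory range. With private demands we cover the whole range.

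With uncoded placement, SLFR has the same optimal load as Single File Retrieval (SFR)~\cite{wan-slfr}, and this load is within a factor of about two of the unrestricted optimum~\cite{yma2}. Much less is known exactly when the placement is coded. Under linearity assumptions, SFR with three users was studied in~\cite{ma-three,cao}. For SFR with two files, coded placement lowers the load for small caches~\cite{chen,sahraei,tian-chen}. To our knowledge, for two files and general $\Ksf$ the published exact results cover only the cache sizes $\Msf\le 1/\Ksf$~\cite{chen} and $\Msf\ge 2-4/\Ksf$~\cite{tian,yma2}.

The picture is similar when each user's demand must be hidden from the other users~\cite{gurjar,yan}. For two files, the private SFR tradeoff is known for $\Ksf=2$~\cite{gurjar} and $\Ksf=3$~\cite{lu}. For general $\Ksf$, Lu, Liu and Kang~\cite{lu} determined it for $\Msf\le 2/\Ksf$ and for $\Msf\ge 2-4/(\Ksf+1)$. For three or more files, the last two segments were recently found in~\cite{xu}. These results for general $\Ksf$, with or without privacy, hold for all codes. However, they cover at most two segments at each end of the curve, that is, intervals whose length vanishes as $\Ksf$ grows.

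\paragraph*{Contributions}
By assuming that one of the two phases is linear, we determine a number of segments that grows linearly in $\Ksf$. For two files we prove the following.
\begin{itemize}
\item With linear placement or linear delivery, uncoded placement is optimal for all $\Msf\ge1$, for both SFR and SLFR (Theorem~\ref{thm:large}).
\item With linear delivery and $\Ksf\ge3$, we find the optimal SLFR load up to a cache size that tends to $51/196$ (Theorem~\ref{thm:small}).
\item With linear placement or linear delivery, we find the entire private tradeoff, for both SFR and SLFR (Theorem~\ref{thm:private}).
\end{itemize}
The coded placements that we use are given for any number of files (Theorem~\ref{thm:scheme}). The main tool is Lemma~\ref{lem:key}. It treats jointly several LCBC instances that share the same side information, so the capacity of a single instance is never needed.

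\paragraph*{Paper Organization}
Section~\ref{sec:model} defines the problem. Section~\ref{sec:chain} gives the subspace decomposition and the entropy inequality. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:example} illustrates them. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendices.

\paragraph*{Notation Convention}
Sans-serif letters are system parameters, and calligraphic letters are sets or subspaces. We write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$, and we set $\binom ab=0$ unless $a\ge b\ge0$. Entropies are in $\qsf$-ary units. A subspace $\Uc$ of linear forms in uniform data is identified with the values of these forms, so that $H(\Uc)=\dim\Uc$. We put $\rk(\Uc|\Tc)=\dim(\Uc+\Tc)-\dim\Tc$.

\section{System Model}
\label{sec:model}

There are $\Nsf\ge2$ files and $\Ksf\ge2$ users.
\begin{itemize}
\item The library $W=(W_1,\ldots,W_\Nsf)$ consists of independent files, each uniform on $\FF_\qsf^{\Lsf}$. The length $\Lsf$ may be chosen freely. The server also draws a finite random key, independent of $W$.

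\item User $k$ receives a header $\Omega_k$, which is a function of the key. It caches $Z_k$, a function of $W$ that is specified by $\Omega_k$ and takes at most $\qsf^{\Msf\Lsf}$ values.

\item User $k$ then chooses $\dv_k\in\FF_\qsf^{\Nsf}$ and requests $\sum_n d_{k,n}W_n$. In SLFR every $\dv_k$ is allowed. In SFR, $\dv_k$ is a standard basis vector.

\item The server broadcasts a header $\Omega_0$, which is a function of the key and the demands. It also broadcasts $X$, a function of $W$ that is specified by $\Omega_0$ and takes at most $\qsf^{\Rsf\Lsf}$ values.

\item For all keys, libraries and demands, user $k$ must recover its request from $(\dv_k,\Omega_k,Z_k,\Omega_0,X)$.
\end{itemize}
Headers are not counted in the memory $\Msf$ or the load $\Rsf$, because one key can be reused on arbitrarily many blocks. A deterministic scheme is the special case in which the key is constant and $\Omega_0$ lists the demands.

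The \emph{placement is linear} if every $Z_k$ is an $\FF_\qsf$-linear function of $W$. The \emph{delivery is linear} if every $X$ is. A scheme is \emph{private} if, for every $k$, the distribution of $(\Omega_k,\Omega_0)$ depends on the demands only through $\dv_k$. Equivalently, user $k$ learns nothing about the other demands, even if it is given the library.

The \emph{optimal load} of a class of schemes at memory $\Msf$ is the infimum of $\Rsf$ over the schemes of that class with memory at most $\Msf$. Memory sharing with independent keys preserves linearity and privacy.

\section{A Chain Decomposition of Subspaces}
\label{sec:chain}

Let $Y$ be uniform on $\FF_\qsf^\Lsf$, let $\Yc$ be the space of linear forms in $Y$, and let $\Uc_1,\ldots,\Uc_P$ be subspaces of $\Yc$. In general these subspaces cannot be split into independent pieces. We sort them instead into a chain, inserting one at a time. Put $\Tc_0^n=\Yc$ for all $n$ and $\Tc_u^0=\{0\}$ for $u\ge1$, and define
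\begin{align}
\Tc_u^{n+1}=\Tc_u^n+\big(\Uc_{n+1}\cap\Tc_{u-1}^n\big),\qquad u\ge1. \label{eq:insert}
\end{align}
By induction, $\Tc_u^n\subseteq\Tc_u^{n+1}\subseteq\Tc_{u-1}^n$, and $\Tc_u^n=\{0\}$ for $u>n$. For example,
\begin{align*}
\Tc_1^3&=\Uc_1+\Uc_2+\Uc_3,\\
\Tc_2^3&=(\Uc_1\cap\Uc_2)+\big(\Uc_3\cap(\Uc_1+\Uc_2)\big),\\
\Tc_3^3&=\Uc_1\cap\Uc_2\cap\Uc_3.
\end{align*}
These are built from the subspaces used in~\cite{yao,ma-lcbc}. If every $\Uc_i$ is spanned by symbols of $Y$, then $\Tc_u^n$ is spanned by the symbols that lie in at least $u$ of $\Uc_1,\ldots,\Uc_n$. The chain therefore plays the role that subfile multiplicities play for uncoded placement. It yields the following inequality.

\begin{lem}\label{lem:key}\rm
Let $A_1,\ldots,A_P,B_1,\ldots,B_P$ be functions of $Y$ such that $H(Y|A_j,B_j)=0$ for every $j$. Suppose that all the $A_j$ are linear or all the $B_j$ are linear. Then, for every integer $t\ge0$,
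\begin{align}
\sum_{i<j}H(A_i|B_j)\ge t\sum_{j=1}^P H(Y|B_j)-\binom{t+1}{2}\Lsf. \label{eq:key}
\end{align}
\end{lem}

The proof is in Appendix~\ref{app:key}. It combines the uncrossing method of submodular optimization~\cite{lovasz} with the functional submodularity of entropy, which was applied to the LCBC in~\cite{yao}. The case $t=1$ is a form of the acyclic bound of index coding. Each larger $t$ will give a further segment of a tradeoff.

\section{Exact Memory-Load Tradeoffs}
\label{sec:results}

For integers $P\ge\Nsf$ and $t\in[0:P]$, let
\begin{align}
\alpha_{P,t}=\sum_{n=1}^{\Nsf}\frac{\binom tn}{\binom Pn},\qquad
\beta_{P,t}=\frac{\Nsf(P-t)}{P}. \label{eq:points}
\end{align}
By~\cite[Theorem~1]{wan-slfr}, for $\Ksf\ge\Nsf$ the pairs $(\Msf,\Rsf)=(\beta_{\Ksf,t},\alpha_{\Ksf,t})$ are achievable for SLFR with uncoded placement and linear delivery.

\begin{thm}[Achievability]\label{thm:scheme}\rm
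For every $\Nsf$, $\Ksf$ and $\qsf$, private SLFR schemes with linear placement and linear delivery achieve the following pairs $(\Msf,\Rsf)$, for all $t\in[0:P]$:
\begin{align}
&(\alpha_{P,t},\beta_{P,t}), &&P=\Ksf(\Nsf-1)+1; \label{eq:family1}\\
&(\beta_{P,t},\alpha_{P,t}), &&P=\Ksf+\Nsf-1. \label{eq:family2}
\end{align}
\end{thm}

\begin{rem}\rm
For private SFR, the pairs~\eqref{eq:family1} are those of the virtual-user scheme of~\cite{lu}, which exchanges the roles of caches and messages in~\cite{yma}. The pairs~\eqref{eq:family2} come from the scheme of~\cite{wan-slfr} written in a secret basis. Random invertible transformations are also used for privacy in~\cite{xu}. We do not claim that these loads are new for SFR. The theorem shows that they suffice for all linear functions.
\end{rem}

From now on $\Nsf=2$, so $P=\Ksf+1$ in both families. Define
\begin{align}
\ell_{P,t}(x)&=\Big(1+\frac{2t}{P-1}\Big)\Big(1-\frac x2\Big)-\frac{t(t+1)}{P(P-1)},\\
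\sigma_P&=2-\frac{\lfloor P^2/4\rfloor}{P(P-1)}.
\end{align}
Substituting~\eqref{eq:points} gives
\begin{align}
\ell_{P,t}(\beta_{P,s})&=\alpha_{P,s}, && s\in\{t,t+1\}, \label{eq:line}\\
\alpha_{P,s}+\beta_{P,s}&=\sigma_P, && s=\lfloor P/2\rfloor. \label{eq:middle}
\end{align}

\begin{thm}[Large caches]\label{thm:large}\rm
Let $\Nsf=2$. For SFR or SLFR with linear placement or linear delivery, the optimal load is
\begin{align}
\max_{t\in[0:\lfloor(\Ksf-1)/2\rfloor]}\ell_{\Ksf,t}(\Msf) \label{eq:large}
\end{align}
for all $\Msf\in[1,2]$, and it is attained by uncoded placement. If $\Ksf$ is odd, then~\eqref{eq:large} is the optimal load for all $\Msf\in[\frac{3\Ksf-1}{4\Ksf},2]$.
\end{thm}

\begin{thm}[Small caches]\label{thm:small}\rm
Let $\Nsf=2$, $\Ksf\ge3$ and
\begin{align*}
\tau=\Big\lfloor\frac{9\lfloor\Ksf/3\rfloor-3}{14}\Big\rfloor .
\end{align*}
Every SLFR scheme with linear delivery and arbitrary placement satisfies
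\begin{align}
\Msf\ge\ell_{\Ksf+1,t}(\Rsf),\qquad t\in[0:\tau]. \label{eq:small}
\end{align}
For $\Msf\le\alpha_{\Ksf+1,\tau+1}$, the optimal load of such schemes is the piecewise linear curve through $(\alpha_{\Ksf+1,t},\beta_{\Ksf+1,t})$, $t\in[0:\tau+1]$.
\end{thm}

\begin{thm}[Private demands]\label{thm:private}\rm
Let $\Nsf=2$, $P=\Ksf+1$ and $s=\lfloor P/2\rfloor$. For private SFR or private SLFR with linear placement or linear delivery, the optimal load for all $\Msf\in[0,2]$ is the piecewise linear curve through
\begin{align*}
&(\alpha_{P,0},\beta_{P,0}),\ \ldots,\ (\alpha_{P,s},\beta_{P,s}),\\
&(\beta_{P,s},\alpha_{P,s}),\ \ldots,\ (\beta_{P,0},\alpha_{P,0}).
\end{align*}
\end{thm}

\begin{rem}\label{rem:separation}\rm
The endpoint in Theorem~\ref{thm:small} tends to $\frac3{14}+(\frac3{14})^2=\frac{51}{196}$ as $\Ksf\to\infty$. Up to this endpoint, Theorems~\ref{thm:small} and~\ref{thm:private} give the same curve. Thus, with small caches and linear delivery, retrieving functions costs exactly as much as retrieving files privately.

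It can also cost more than retrieving files openly. If $\Ksf\ge6$ then $\tau\ge1$, and the optimal SLFR load with linear delivery at $\Msf=1/\Ksf$ is
\begin{align*}
2-\frac2\Ksf+\frac{4}{\Ksf(\Ksf+1)(\Ksf+2)}.
\end{align*}
The linear SFR scheme of~\cite{chen} has load $2-2/\Ksf$ at this memory. The gap is small, but there is no gap at all with uncoded placement~\cite{wan-slfr}.
\end{rem}

Theorem~\ref{thm:scheme} is proved in Appendix~\ref{app:scheme}, Theorems~\ref{thm:large} and~\ref{thm:private} in Appendix~\ref{app:large}, and Theorem~\ref{thm:small} in Appendix~\ref{app:small}.

\section{Examples}
\label{sec:example}

\subsection{The Tradeoffs when $\Ksf=7$}
With privacy, the corner points in Theorem~\ref{thm:private} are
\begin{align*}
(0,2),\ \big(\tfrac18,\tfrac74\big),\ \big(\tfrac27,\tfrac32\big),\ \big(\tfrac{27}{56},\tfrac54\big),\ \big(\tfrac57,1\big),
\end{align*}
together with their mirror images. The intervals determined in~\cite{lu} are $\Msf\le\frac27$ and $\Msf\ge\frac32$.

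Without privacy, Theorem~\ref{thm:small} shows that the first two of these segments are optimal for SLFR with linear delivery. Theorem~\ref{thm:large} gives the curve through
\begin{align*}
\big(\tfrac57,1\big),\ \big(\tfrac87,\tfrac47\big),\ \big(\tfrac{10}7,\tfrac13\big),\ \big(\tfrac{12}7,\tfrac17\big),\ (2,0).
\end{align*}
Only $\frac27<\Msf<\frac57$ is not covered.

\subsection{A Scheme for the First Corner Point}
We write out~\eqref{eq:family1} for $\Nsf=2$ and $t=1$. Let the files be $(x_0,\ldots,x_\Ksf)$ and $(y_0,\ldots,y_\Ksf)$, with symbols in $\FF_{\qsf^2}$, and fix $\omega\in\FF_{\qsf^2}\setminus\FF_\qsf$. We ignore privacy and take the demands to be nonzero.

\paragraph*{Placement}
User $k$ caches the single symbol $Z_k=x_0-\omega x_k+y_k$.

\paragraph*{Delivery}
Put $\theta_k=d_{k,2}/(d_{k,1}+\omega d_{k,2})$. The denominator is nonzero because $\omega\notin\FF_\qsf$. The server sends $x_k-\theta_kx_0$ and $y_k-\theta_ky_0$ for all $k\in[\Ksf]$.

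\paragraph*{Decoding}
User $k$ subtracts received symbols from $Z_k$ and obtains
\begin{align*}
(1-\omega\theta_k)x_0+\theta_ky_0=\frac{d_{k,1}x_0+d_{k,2}y_0}{d_{k,1}+\omega d_{k,2}}.
\end{align*}
This gives symbol $0$ of its request. Symbol $i$ of its request is $\theta_i$ times symbol $0$, plus a combination of received symbols. Hence $(\Msf,\Rsf)=(\frac1{\Ksf+1},\frac{2\Ksf}{\Ksf+1})$.

\section{Conclusion}
\label{sec:conclusion}
A chain decomposition of subspaces gives exact two-file tradeoffs for any number of users, under the linearity assumptions stated in Section~\ref{sec:results}. The private problem is solved at every memory size. Without privacy, we do not know the optimal load between the ranges of Theorems~\ref{thm:small} and~\ref{thm:large}. We also leave open whether Theorem~\ref{thm:small} holds for linear placement with nonlinear delivery, whether linearity can be dropped altogether, and the converse for three or more files.

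\appendices

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}

\paragraph*{Step 1: Two properties of the chain}
Call a function $f$ on subspaces \emph{submodular} if
\begin{align*}
f(\Uc)+f(\Uc')\ge f(\Uc+\Uc')+f(\Uc\cap\Uc').
\end{align*}
For any function $G$ of $Y$, the map $\Uc\mapsto H(\Uc|G)$ is submodular. Indeed, $\Uc+\Uc'$ is equivalent to the pair $(\Uc,\Uc')$, and $\Uc\cap\Uc'$ is a function of each member of the pair. The map $\Uc\mapsto H(G|\Uc)=H(G)+H(\Uc|G)-\dim\Uc$ is then submodular as well.

For a submodular $f$, definition~\eqref{eq:insert} gives
\begin{multline*}
f(\Tc_u^n)+f(\Uc_{n+1}\cap\Tc_{u-1}^n)\\
\ge f(\Tc_u^{n+1})+f(\Uc_{n+1}\cap\Tc_u^n).
\end{multline*}
Sum over $u\in[n]$, and note that $\Uc_{n+1}\cap\Tc_0^n=\Uc_{n+1}$ and $\Uc_{n+1}\cap\Tc_n^n=\Tc_{n+1}^{n+1}$. By induction on $n$,
\begin{align}
\sum_{i=1}^nf(\Uc_i)\ge\sum_{u=1}^nf(\Tc_u^n). \label{eq:uncross}
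\end{align}
Equality holds for $f=\dim$.

Next let $r_u^n=\rk(\Uc_{n+1}|\Tc_u^n)$, so that $r_0^n=0$. For $u\ge1$,
\begin{align}
&\dim\Tc_u^{n+1}-\dim\Tc_u^n\notag\\
&\quad=\dim(\Uc_{n+1}\cap\Tc_{u-1}^n)-\dim(\Uc_{n+1}\cap\Tc_u^n)\notag\\
&\quad=r_u^n-r_{u-1}^n. \label{eq:increment}
\end{align}

\paragraph*{Step 2: The $A_j$ are linear}
Take $\Uc_i=A_i$. Since $(A_j,B_j)$ determines $Y$,
\begin{align*}
H(Y|B_j)=H(A_j|B_j)\le H(\Tc_u^{j-1}|B_j)+r_u^{j-1}.
\end{align*}
Apply~\eqref{eq:uncross} with $f=H(\cdot|B_j)$. Its terms are nonnegative, and $f(\Tc_u^{j-1})=0$ for $u\ge j$. Hence
\begin{align*}
\sum_{i=1}^{j-1}H(A_i|B_j)&\ge\sum_{u=1}^tH(\Tc_u^{j-1}|B_j)\\
&\ge tH(Y|B_j)-\sum_{u=1}^tr_u^{j-1}.
\end{align*}
By~\eqref{eq:increment}, $\sum_{j=1}^Pr_u^{j-1}=\sum_{v=1}^u\dim\Tc_v^P\le u\Lsf$. Summing the last display over $j$ proves~\eqref{eq:key}.

\paragraph*{Step 3: The $B_j$ are linear}
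Take $\Uc_n=B_{P+1-n}$, and define
\begin{align*}
c_u^n=\Lsf-\dim\Tc_u^n,\qquad \Phi_n=\sum_{u=1}^n(n-u)c_u^n.
\end{align*}
Let $i=P-n$, so that $B_i=\Uc_{n+1}$. Applying~\eqref{eq:uncross} with $f=H(A_i|\cdot)$ gives
\begin{align*}
\sum_{j=i+1}^PH(A_i|B_j)&\ge\sum_{u=1}^nH(A_i|\Tc_u^n)\ge\sum_{u=1}^nH(Y|\Tc_u^n,B_i)\\
&=\sum_{u=1}^n(c_u^n-r_u^n)=\Phi_{n+1}-\Phi_n.
\end{align*}
The second inequality holds because $(A_i,B_i)$ determines $Y$. The last equality follows from~\eqref{eq:increment} and summation by parts. Thus the left side of~\eqref{eq:key} is at least $\Phi_P$.

Equality in~\eqref{eq:uncross} for $f=\dim$ gives $\sum_{u=1}^Pc_u^P=\sum_jH(Y|B_j)$. Since $0\le c_u^P\le\Lsf$,
\begin{align*}
\Phi_P-t\sum_{u=1}^Pc_u^P=\sum_{u=1}^P(P-u-t)c_u^P\ge-\binom{t+1}2\Lsf.
\end{align*}
This proves~\eqref{eq:key}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:scheme}}
\label{app:scheme}

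We replace a zero demand by a fixed nonzero one. Let $\FF$ be a finite extension of $\FF_\qsf$, and group the symbols of each file into elements of $\FF$. This grouping commutes with the requested combinations, and $\FF$-linear maps are $\FF_\qsf$-linear.

\paragraph*{Construction of Caches and Messages}
Let $\Vc$ be a space of dimension $P$ over $\FF$, and let $r=P-t$. Each file has $\binom Pr$ symbols in $\FF$. Identify the linear forms in one file with the exterior power $\Lambda^r\Vc$, and the linear forms in the library with $(\Lambda^r\Vc)^\Nsf$. A demand $\dv$ asks for the forms $(d_1e,\ldots,d_\Nsf e)$, $e\in\Lambda^r\Vc$.

For a linear functional $\xi$ on $\Vc$, contraction is defined by
\begin{align*}
\partial_\xi(v_0\wedge\cdots\wedge v_m)=\sum_{i=0}^m(-1)^i\xi(v_i)\bigwedge_{j\ne i}v_j.
\end{align*}
These signs play the role of the alternating coefficients in~\cite{wan-slfr}. For a nonzero $v\in\Vc$ and a surjective linear map $\Xi=(\xi_1,\ldots,\xi_\Nsf):\Vc\to\FF^\Nsf$, let
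\begin{align*}
\Sc(v)&=(v\wedge\Lambda^{r-1}\Vc)^\Nsf,\\
\Dc(\Xi)&=\{(\partial_{\xi_1}w,\ldots,\partial_{\xi_\Nsf}w):w\in\Lambda^{r+1}\Vc\},
\end{align*}
with $\Lambda^{-1}\Vc=\{0\}$. All the $\partial_{\xi_n}$ vanish on $\Lambda^{r+1}(\ker\Xi)$. Therefore
\begin{align*}
\dim\Sc(v)&=\Nsf\tbinom{P-1}{r-1}=\beta_{P,t}\tbinom Pr,\\
\dim\Dc(\Xi)&\le\tbinom P{r+1}-\tbinom{P-\Nsf}{r+1}=\sum_{n=1}^\Nsf\tbinom{P-n}r=\alpha_{P,t}\tbinom Pr.
\end{align*}

\paragraph*{Decoding Correctness}
The definition of contraction gives
\begin{align*}
\xi_n(v)\,e=\partial_{\xi_n}(v\wedge e)+v\wedge\partial_{\xi_n}e,\qquad n\in[\Nsf].
\end{align*}
Hence $\Dc(\Xi)$ and $\Sc(v)$ together determine the linear function of the files with coefficient vector $\Xi v$.

\paragraph*{The pairs~\eqref{eq:family1}}
Take $\FF=\FF_{\qsf^\Nsf}$. Let $\phi:\FF^\Nsf\to\FF$ be a linear functional whose coefficients form a basis of $\FF$ over $\FF_\qsf$. Then $\phi(\dv)\ne0$ for every nonzero $\dv\in\FF_\qsf^\Nsf$. The space
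\begin{align*}
\Vc=\{(v_1,\ldots,v_\Ksf)\in(\FF^\Nsf)^\Ksf:\phi(v_1)=\cdots=\phi(v_\Ksf)\}
\end{align*}
has dimension $\Ksf(\Nsf-1)+1$, and its projection $\Xi_k$ onto the $k$-th block is surjective.

The key consists of independent uniform invertible matrices $\Gm_k\in\FF_\qsf^{\Nsf\times\Nsf}$. User $k$ receives $\Omega_k=\Gm_k$ and caches $\Dc(\Gm_k^{-1}\Xi_k)$. The server forms $v\in\Vc$ with blocks
\begin{align*}
v_k=\Gm_k\dv_k/\phi(\Gm_k\dv_k),
\end{align*}
and it sends $\Omega_0=v$ and $\Sc(v)$. Since $\Gm_k^{-1}\Xi_kv$ is a nonzero multiple of $\dv_k$, user $k$ decodes. For $j\ne k$, the vectors $\Gm_j\dv_j$ are uniform nonzero vectors, independent of each other and of $\Gm_k$. The scheme is therefore private.

\paragraph*{The pairs~\eqref{eq:family2}}
Take $\FF=\FF_\qsf$ and $P=\Ksf+\Nsf-1$. The key is a uniform ordered basis $v_1,\ldots,v_P$ of $\Vc$. User $k$ receives $\Omega_k=v_k$ and caches $\Sc(v_k)$. The server sets $\Xi v_k=\dv_k$ for $k\in[\Ksf]$. It chooses the images of the other $\Nsf-1$ basis vectors, as a function of the demands, so that $\Xi$ is surjective. It sends $\Omega_0=\Xi$ and $\Dc(\Xi)$, and every user decodes.

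The distribution of $(v_k,\Xi)$ is invariant under $(v,\Xi)\mapsto(gv,\Xi g^{-1})$ for every automorphism $g$ of $\Vc$. This action is transitive on the pairs with $\Xi$ surjective and $\Xi v=\dv_k$. Indeed, in any such pair $v$ extends to a basis whose images are $\dv_k$, then a fixed completion of $\dv_k$ to a basis of $\FF_\qsf^\Nsf$, and then zeros. So $(v_k,\Xi)$ is uniform on a set that depends only on $\dv_k$, and the scheme is private. \hfill$\blacksquare$

\section{Proof of Theorems~\ref{thm:large} and~\ref{thm:private}}
\label{app:large}

In the converses we choose functions of the library at random, independently of the library. Entropies are computed for a fixed choice, and $\EE$ averages over the choice.

\begin{lem}\label{lem:two}\rm
Let $P\ge2$, let $a$ be uniform on $\{1,2\}$, and let $\bar a=3-a$. Let $A_j,B_j$, $j\in[P]$, be randomly chosen functions of $(W_1,W_2)$ with $H(A_j)\le\alpha\Lsf$ and $H(B_j)\le\beta\Lsf$. Suppose that:
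\begin{enumerate}
\item $(A_i,B_j)$ determines $W_a$ if $i<j$, and $W_{\bar a}$ if $i=j$;
\item the choice of $B_j$ is independent of $a$, and its distribution does not depend on $j$;
\item all the $A_j$ are linear or all the $B_j$ are linear.
\end{enumerate}
Then $\alpha\ge\ell_{P,t}(\beta)$ for all integers $0\le t\le(P-1)/2$, and $\alpha+\beta\ge\sigma_P$.
\end{lem}

\begin{IEEEproof}
By condition 2, the numbers
\begin{align*}
y=\EE H(W_a|B_j)/\Lsf,\qquad p=\EE H(W_{\bar a}|B_j,W_a)/\Lsf
\end{align*}
do not depend on $j$, and $y=\EE H(W_{\bar a}|B_j)/\Lsf\ge p$. The chain rule gives $y+p\ge2-\beta$. For $i<j$, condition 1 gives
\begin{align*}
\alpha\Lsf\ge H(A_i|B_j)=H(W_a|B_j)+H(A_i|B_j,W_a).
\end{align*}
Fix the value of $W_a$. A linear function of the library is then equivalent to a linear function of $Y=W_{\bar a}$, so Lemma~\ref{lem:key} applies. Averaging~\eqref{eq:key} over $W_a$ and over the random choice, and dividing by $\binom P2\Lsf$, we get
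\begin{align}
\alpha\ge y+\frac{2t}{P-1}\,p-\frac{t(t+1)}{P(P-1)},\qquad t\ge0. \label{eq:yp}
\end{align}
Since $y\ge p$, we have $y+\theta p\ge(1+\theta)(y+p)/2$ for $0\le\theta\le1$. This proves the first claim. For the second claim, take $t=(P-1)/2$ in~\eqref{eq:yp} if $P$ is odd. If $P$ is even, average the cases $t=P/2-1$ and $t=P/2$.
\end{IEEEproof}

It suffices to prove the converses for SFR, since every SLFR scheme is an SFR scheme. Independently draw the key, the index $a$, and a uniformly random numbering of the users. For $j\in[\Ksf+1]$, let $X_j$ be the message sent when the users numbered below $j$ request $W_a$ and all the others request $W_{\bar a}$.

\paragraph*{Stage 1: No privacy}
Take $P=\Ksf$, $A_j=X_{P+1-j}$ and $B_j=Z_{P+1-j}$. Condition 1 of Lemma~\ref{lem:two} is decodability. Condition 2 holds because each $B_j$ is the cache of a uniformly chosen user. Hence $\Rsf\ge\ell_{\Ksf,t}(\Msf)$ for $t\le(\Ksf-1)/2$.

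By~\eqref{eq:line}, these lines join consecutive points $(\beta_{\Ksf,t},\alpha_{\Ksf,t})$, $t\in[0:\lceil\Ksf/2\rceil]$. These points are achieved with uncoded placement~\cite{wan-slfr}, and $\beta_{\Ksf,\lceil\Ksf/2\rceil}\le1$. If $\Ksf$ is odd, the last line is $\Msf+\Rsf=2-\frac{\Ksf+1}{4\Ksf}$. It also contains $(\frac{3\Ksf-1}{4\Ksf},1)$, which is the point~\eqref{eq:family1} with $t=(\Ksf+1)/2$. Memory sharing completes the proof of Theorem~\ref{thm:large}.

\paragraph*{Stage 2: Privacy and small caches}
Now let the scheme be private. Changing one user's demand does not change the distribution of $\Omega_0$, because another user observes $\Omega_0$. Hence the distribution of $\Omega_0$, and so that of the encoding function, is the same for all demands.

Take $P=\Ksf+1$, $B_j=X_j$, $A_i=Z_i$ for $i\in[\Ksf]$, and $A_P=W_{\bar a}$. The three conditions of Lemma~\ref{lem:two} hold. The bound $H(A_P)\le\Msf\Lsf$ may fail, but the proof of the lemma uses the entropy bound on $A_i$ only for $i<P$. Hence
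\begin{align}
\Msf\ge\ell_{\Ksf+1,t}(\Rsf)\ \text{ for }t\le\Ksf/2,\qquad \Msf+\Rsf\ge\sigma_{\Ksf+1}. \label{eq:priv1}
\end{align}

\paragraph*{Stage 3: Privacy and large caches}
Consider a second run of the scheme in which all users request $W_{\bar a}$. Its broadcast header has the same distribution as that of $X_{\Ksf+1}$. Given $a$ and the numbering, we can therefore couple the keys of the two runs so that these two headers are equal.

Let $Z_{\Ksf+1}$ be the cache of the user numbered $1$ in the second run. Then $(Z_{\Ksf+1},X_{\Ksf+1})$ determines $W_{\bar a}$. The choice of $Z_{\Ksf+1}$ is independent of $a$ and has the same distribution as that of $Z_1$. So the argument of Stage 1 applies with $P=\Ksf+1$, and
\begin{align}
\Rsf\ge\ell_{\Ksf+1,t}(\Msf)\ \text{ for }t\le\Ksf/2. \label{eq:priv2}
\end{align}

By~\eqref{eq:line} and~\eqref{eq:middle}, each segment in Theorem~\ref{thm:private} satisfies one of the bounds~\eqref{eq:priv1}--\eqref{eq:priv2} with equality. Its endpoints are achieved by Theorem~\ref{thm:scheme}. This proves Theorem~\ref{thm:private}. \hfill$\blacksquare$

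\section{Proof of Theorem~\ref{thm:small}}
\label{app:small}

By Theorem~\ref{thm:scheme} and~\eqref{eq:line}, it suffices to prove~\eqref{eq:small}. Fix the key. Let $m=\lfloor\Ksf/3\rfloor$ and $t\in[0:\tau]$, so that $t\le m-1$ and $14t\le9m-3$.

\paragraph*{Stage 1: The kernel of a message}
We use only the three requests
\begin{align*}
F_1=W_1,\qquad F_2=W_2,\qquad F_3=W_1+W_2,
\end{align*}
with indices read modulo $3$. The kernel of $F_a$ is the image of the injective map $e_a$, where, for $v\in\FF_\qsf^\Lsf$,
\begin{align*}
e_1(v)=(0,v),\quad e_2(v)=(-v,0),\quad e_3(v)=(v,-v).
\end{align*}
Note that $F_b(e_a(v))=\pm v$ for $b\ne a$.

Let $\Cc\subseteq\FF_\qsf^{2\Lsf}$ be the kernel of a linear message $X$. Define
\begin{align*}
\Cc_a&=\{v:e_a(v)\in\Cc\},& \Hc&=\Cc_1\cap\Cc_2\cap\Cc_3,\\
\gamma&=\tfrac12\dim\Cc,& g_a&=\gamma-\dim\Cc_a.
\end{align*}
Then $\gamma\ge(1-\Rsf/2)\Lsf$. For $a\ne b$, the subspaces $e_a(\Cc_a)$ and $e_b(\Cc_b)$ of $\Cc$ are independent, so
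\begin{align}
g_a+g_b\ge0. \label{eq:pair}
\end{align}
The map $(v_1,v_2,v_3)\mapsto\sum_ae_a(v_a)$ sends $\Cc_1\oplus\Cc_2\oplus\Cc_3$ into $\Cc$. Its kernel is $\{(v,v,v):v\in\Hc\}$. Hence
\begin{align}
\dim\Hc\ge\gamma-g_1-g_2-g_3. \label{eq:common}
\end{align}

We have $H(F_a|X)=2\gamma-\dim\Cc_a=\gamma+g_a$, and the pair $(X,F_a)$ is equivalent to $W\bmod e_a(\Cc_a)$. Suppose that a user with cache $Z$ decodes $F_a$ from $X$. Then, for every subspace $\Qc\subseteq\Cc_a$,
\begin{align}
\Msf\Lsf&\ge H(Z|X)=H(F_a|X)+H(Z|X,F_a)\notag\\
&\ge\gamma+g_a+H\big(Z\,|\,W\bmod e_a(\Qc)\big). \label{eq:user}
\end{align}

\paragraph*{Stage 2: Choice of the demands}
Independently and uniformly, draw a numbering of the users, a permutation $(x,y,z)$ of $(1,2,3)$, and an index $b\in[3]$. Let $a_1,\ldots,a_\Ksf$ be the first $\Ksf$ entries of
\begin{align*}
\underbrace{x,\ldots,x}_{m},\ \underbrace{y,z,\ldots,y,z}_{2m},\ b+1,\ b+2.
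\end{align*}
For each $j\in[\Ksf+1]$ we choose a demand vector with two properties. Every user $i<j$ requests $F_{a_i}$. If $j\le\Ksf$, user $j$ requests one of the two functions other than $F_{a_j}$.

For $j$ in $\Jc=[3m-1]\cup\{3m+1\}$ we make a specific choice. Start from the vector in which user $i\le3m$ requests $F_{a_i}$ and every remaining user requests $F_b$. For $j=3m+1$, use this vector. For $j\le3m-1$, exchange the request of user $j$ with that of the first user in $[j+1:3m]$ whose request is different. For $j\notin\Jc$, take any vector with the two properties.

A superscript $j$ will mark the quantities of Stage 1 for the $j$-th demand vector. Put
\begin{align*}
\Qc_j=\Cc_x^j\ \text{ for }j\le m,\qquad \Qc_j=\Hc^j\ \text{ for }j>m.
\end{align*}
Then $\Qc_j\subseteq\Cc^j_{a_i}$ for all $i\le\min\{j,\Ksf\}$.

\paragraph*{Stage 3: Application of Lemma~\ref{lem:key}}
Fix $w\in\FF_\qsf^\Lsf$, and let $Y$ be uniform on $\FF_\qsf^\Lsf$. For $i\in[\Ksf]$, let $A_i$ be the cache of user $i$ when the library is $e_{a_i}(Y)+e_{a_i+1}(w)$. Let $A_{\Ksf+1}=Y$, and let $B_j=Y\bmod\Qc_j$, which is linear.

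We check that $(A_j,B_j)$ determines $Y$ for $j\le\Ksf$. Suppose that two values of $Y$ differ by $v\in\Qc_j$ and give the same $A_j$. The corresponding libraries differ by $e_{a_j}(v)\in\Cc^j$. So they give the same $j$-th message and the same cache at user $j$. This user decodes some $F_c$ with $c\ne a_j$. Hence $\pm v=F_c(e_{a_j}(v))=0$.

Apply Lemma~\ref{lem:key} with $P=\Ksf+1$, and average over a uniform $w$. The average of $H(A_i|B_j)$ is $H(Z_i|W\bmod e_{a_i}(\Qc_j))$, which~\eqref{eq:user} bounds for $i<j$. Since $H(Y|B_j)=\dim\Qc_j$, we obtain
\begin{align}
\Big[\tbinom{\Ksf+1}2\Msf+\tbinom{t+1}2\Big]\Lsf\ge\sum_{j=1}^{\Ksf+1}\big[(t+j-1)\gamma^j+\Delta_j\big], \label{eq:sum}
\end{align}
where
\begin{align*}
\Delta_j=t(\dim\Qc_j-\gamma^j)+\sum_{i<j}g^j_{a_i}.
\end{align*}
Let $n_a^j$ be the number of $i<j$ with $a_i=a$. The definition of $\Qc_j$ and~\eqref{eq:common} give
\begin{align}
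\Delta_j&=(j-1-t)\,g_x^j,&& j\le m, \label{eq:early}\\
\Delta_j&\ge\sum_{a=1}^3(n_a^j-t)\,g_a^j,&& j>m. \label{eq:late}
\end{align}

\paragraph*{Stage 4: The error terms}
We show that $\EE\sum_j\Delta_j\ge0$.

First let $j\notin\Jc$, so that $j-1$ is $3m-1$, $3m+1$ or $3m+2$. Up to order, the counts $n_a^j$ are $(m,m,m-1)$, $(m+1,m,m)$ or $(m+1,m+1,m)$. In each case $j-1-2n_a^j\ge m-1\ge t$ for every $a$. The right side of~\eqref{eq:late} equals
\begin{align*}
\frac12\sum_{a=1}^3(j-1-2n_a^j-t)\,(g^j_{a+1}+g^j_{a+2}),
\end{align*}
so $\Delta_j\ge0$ by~\eqref{eq:pair}.

Now let $j\in\Jc$. Given $(x,y,z)$, the $j$-th demand vector of the actual users has the following distribution. Three uniformly random disjoint sets of $m$ users request $F_1$, $F_2$ and $F_3$. The remaining users all request one function, chosen uniformly and independently of these sets. This distribution depends on neither $j$ nor $(x,y,z)$. Hence
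\begin{align*}
\EE g_x^j=\EE g_y^j=\EE g_z^j=\tfrac13\EE(g_1^j+g_2^j+g_3^j)=g,
\end{align*}
where $g$ does not depend on $j\in\Jc$, and $g\ge0$ by~\eqref{eq:pair}. For $j\in\Jc$ the counts $n_x^j,n_y^j,n_z^j$ are not random. The set $\Jc$ has $m$ elements covered by~\eqref{eq:early} and $2m$ covered by~\eqref{eq:late}. Therefore
\begin{align*}
\EE\sum_{j\in\Jc}\Delta_j&\ge g\Big(\sum_{j\in\Jc}(j-1)-mt-6mt\Big)\\
&=\frac g2\big(9m^2-3m+2-14mt\big)\ge0.
\end{align*}

Taking expectations in~\eqref{eq:sum} and using $\gamma^j\ge(1-\Rsf/2)\Lsf$, we conclude that
\begin{align*}
\tbinom{\Ksf+1}2\Msf+\tbinom{t+1}2\ge\Big[t(\Ksf+1)+\tbinom{\Ksf+1}2\Big]\Big(1-\frac\Rsf2\Big).
\end{align*}
Dividing by $\binom{\Ksf+1}2$ gives~\eqref{eq:small}. \hfill$\blacksquare$

\end{document}
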